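# Binary Decision Diagrams: from Typical Shape to the Typical Cost of Apply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bryant's algorithm Apply combines two reduced ordered binary decision diagrams with $n$ nodes in $O(n^2)$ steps, and this bound is attained in the worst case. We determine the typical behaviour. Let $f$ and $g$ be independent and uniform among the diagrams with $n$ nodes over the same $k$ ordered variables, where $n\le 2^{(1-\varepsilon)k}$ for a fixed $\varepsilon>0$. Let $\diamond$ be a connective that depends on both arguments. In probability and up to constant factors, the size of $f\diamond g$ and the number of recursive calls are both $n^2$ if $n\le k$, then $n^{3/2}k^{1/2}$ if $k\le n\le k^5$, and $nk^3\,2^{\log^*(n/k^5)}$ if $n\ge k^5$. Bryant's conjecture that Apply is linear in its input and output, although false in general, thus holds for typical operands in this range. The proof rests on a description of the shape of a uniform diagram of given size.

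## 1 Introduction

Reduced ordered binary decision diagrams (here simply BDDs) have been a standard representation of Boolean functions for forty years. Their success rests on two results of Bryant [2]. Once the variable order is fixed, each function $f$ has exactly one BDD, and we write $|f|$ for its number of decision nodes. Moreover, for any connective $\diamond$, the algorithm Apply builds the BDD of $f\diamond g$ directly from those of $f$ and $g$.

Let $f_x$ be the subfunction obtained by assigning the binary word $x$ to the first variables. Apply explores the pairs $(f_x,g_x)$ with memoization. Let $M(f,g)$ be the number of distinct such pairs. If $|f|=|g|=n$, the number of recursive calls lies between $|f\diamond g|-2n$ and $2M(f,g)+1$, with or without the usual shortcuts for constant operands.

The worst case is quadratic [2]; see also [1]. Knuth [8] observes that in practice $M(f,g)$ is usually closer to the sum of the two sizes than to their product. Bryant conjectured that the running time is linear in $|f|+|g|+|f\diamond g|$, and Yoshinaka, Kawahara, Denzumi, Arimura and Minato [11] disproved this.

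Uniform random Boolean functions say little about these questions, since their BDDs already have the maximal order of size $2^k/k$ [6, 10]. The relevant model was introduced by Clément and Genitrini [4] for the statistical testing of BDD algorithms: it is the uniform distribution on BDDs with a *given size and number of variables*. They gave counting and sampling algorithms, and later a polynomial counting algorithm that proceeds level by level [5]. To our knowledge, Apply has not been analysed in this model.

Let $\mathcal B(n,k)$ be the set of functions $f$ of $x_1,\dots,x_k$ with $|f|=n$, and let $N(n,k)$ be its cardinality. As in [5], the variable $x_1$ is read first, the sinks are not counted, and $f$ need not depend on every variable. Logarithms are binary. Put $T_0=1$, $T_{i+1}=2^{T_i}$ and $\log^* y=\min\{i:T_i\ge y\}$. Define
$$
\Psi(n,k)=\begin{cases}n^2&\text{if } n\le k,\\ n^{3/2}k^{1/2}&\text{if } k\le n\le k^5,\\ nk^3\,2^{\log^*(n/k^5)}&\text{if } n\ge k^5.\end{cases}
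$$

**Theorem 1.** *For all $\varepsilon,\eta\in(0,1)$ there is a constant $C$ with the following property. Let $C\le n\le 2^{(1-\varepsilon)k}$, let $f$ and $g$ be independent and uniform in $\mathcal B(n,k)$, and let $\diamond$ be a binary connective that depends on both arguments. Then, with probability at least $1-\eta$,*
$$
\Psi(n,k)/C\ \le\ |f\diamond g|\ \le\ M(f,g)\ \le\ C\,\Psi(n,k).
$$

**Corollary 2.** *(i) Under these hypotheses, with probability at least $1-\eta$, Apply makes $O(|f\diamond g|)$ calls, the constant depending only on $\varepsilon$ and $\eta$.*

*(ii) Let $f,g$ be independent and uniform in $\mathcal B(n,k)\ne\emptyset$, with $\log n/\log k\to\infty$ and no upper bound on $n$. For every $\delta>0$, we have $M(f,g)\le n^{1+\delta}$ with probability tending to $1$.*

Part (i) is immediate. For (ii), apply the theorem with a small $\varepsilon$, and use $M\le 2^{k+1}$ when $n>2^{(1-\varepsilon)k}$.

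Here is an informal explanation of the three regimes. Let $w=n/k\ge1$. The first $\log w$ levels of a typical BDD resemble a complete binary tree. Both operands branch together there, so only about $w$ pairs are created. Further down they branch almost independently. When $m$ nodes remain, there are about $n^4/(wm^2)$ pairs of paths, but only $m^2$ pairs of nodes. These numbers balance at $m=nw^{-1/4}$, which gives $n^{3/2}k^{1/2}$. If $n>k^5$, this value of $m$ is smaller than $w$. The balance then occurs in the last levels, where $w/m$ grows like a tower of twos and each level doubles the number of pairs.

The proof is self-contained, but it uses several known ideas. The decomposition into levels is close to that of [5] and to the quasi-profile of [8]. Proposition 3 is a switching argument in the style of McKay [9]. Lemma 13 uses the chain-rule proof of Shearer's inequality [3]. Our path counts have an analogue in Janson's study [7] of descendants in a uniform-attachment DAG, a model without levels or reduction rules.

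Section 2 describes a uniform BDD as a stack of conditionally independent layers. Section 3 determines its shape. Section 4 proves Theorem 1.

## 2 Decision diagrams as stacks of layers

**Cuts and skeleton.** Let $f\in\mathcal B(n,k)$ with $n\ge1$.

**Definition 1 (Cut).** The *cut* $C_j$ is the set $\{f_x:x\in\{0,1\}^j\}$, and $b_j=|C_j|$ is its *width*. An element $u\in C_{j-1}$ is *active* if it depends on $x_j$. It then has two *children* $u_0\ne u_1$ in $C_j$. Otherwise it is *idle*, and it is its own unique child.

The active elements of $C_{j-1}$ are the nodes of level $j$. Let $p_j$ be their number, and put $t_j=|C_j\setminus C_{j-1}|$ and $r_j=2p_j-t_j$. Since $b_0=1$ and $b_k=2$,
$$
b_j=b_{j-1}-p_j+t_j=b_{j-1}+p_j-r_j,\qquad \sum_j t_j=n+1,\qquad \sum_j r_j=n-1. \tag{1}
$$

**Definition 2 (Skeleton).** The *skeleton* of $f$ is the sequence $(p_j,t_j)_{1\le j\le k}$. It determines
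$$
q_j=\frac{p_j}{b_{j-1}},\qquad \lambda_j=\prod_{l\le j}(1+q_l),\qquad s_j=1+\sum_{l\le j}p_l,\qquad m_j=2+\sum_{l>j}p_l .
$$

Thus $m_j$ counts the nodes below cut $j$, sinks included. In particular $m_{j-1}\le m_j^2$. From (1) we get
$$
s_j=b_j+\sum_{l\le j}r_l,\qquad m_j=b_j+\sum_{l>j}t_l,\qquad b_j\le s_j\le\lambda_j, \tag{2}
$$
$$
\frac{b_j}{\lambda_j}=1-\sum_{l\le j}\frac{r_l}{\lambda_l},\qquad \lambda_jb_j=(1-q_j^2)\lambda_{j-1}b_{j-1}+t_j\lambda_j. \tag{3}
$$

**Layers.** For a triple $(b,p,t)$ write $e=b-p$, $b^*=e+t$ and $r=2p-t$.

**Definition 3 (Layer).** A *layer* of type $(b,p,t)$ is an injection $[b]\to[b^*]^2$ with exactly $p$ images off the diagonal, in which every element of $[b^*]$ occurs as a coordinate.

Let $Q(p,e,t)$ count the sequences of $p$ distinct off-diagonal pairs over $e+t$ elements in which $t$ prescribed elements all occur. The *weight* of the type is the integer
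$$
W(b,p,t)=\binom bp\frac{Q(p,e,t)}{t!}.
$$

**Proposition 1.** *The number of functions with a given skeleton is $2\prod_jW(b_{j-1},p_j,t_j)$. Let $f$ be uniform in $\mathcal B(n,k)$, and number each cut $C_j$, $0<j<k$, uniformly at random. Given the skeleton, the $k$ maps $u\mapsto(u_0,u_1)$ are independent uniform layers of their respective types.*

*Proof.* Take any sequence of layers of these types. By injectivity and induction from the sinks, distinct elements of a cut compute distinct functions. Every element is reachable from the root. So these sequences are exactly the numbered functions with this skeleton. There are $b^*!\,W(b,p,t)$ layers of type $(b,p,t)$, and each function has $\prod_{0<j<k}b_j!$ numberings. ∎

A uniform layer is invariant under permutations of $[b]$ and of $[b^*]$. We use this symmetry repeatedly.

Let $\kappa_l$ be the expected number, given the skeleton, of common children of two fixed distinct elements of $C_{l-1}$. Set $\kappa_l=0$ if $b_{l-1}=1$, and put $K_j=\sum_{l\le j}\kappa_l$.

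**Proposition 2.** *We have $\kappa_l=O\big((r_l+r_l^2/b_l)/b_{l-1}^2\big)$.*

*Proof.* In a layer of type $(b,p,t)$, let $d_z$ be the number of parents of $z\in[b^*]$. Then $\sum_z(d_z-1)=r$ and $b(b-1)\kappa=\mathbb E\sum_z d_z(d_z-1)$.

If $p\ge b^*(b^*-1)/2$, then $r\ge b^*(b^*-2)$. Hence $d_z\le2b^*\le4+2r/b^*$, which suffices.

Otherwise, fix an active $u$ and condition on the images of all other elements. If these miss two elements of $[b^*]$, both children of $u$ have $d_z=1$. If they miss one, the image of $u$ is uniform among the off-diagonal pairs containing it. If they miss none, it is uniform among the unused off-diagonal pairs.

In the last two cases, each element already covered becomes a child of $u$ with probability at most $4/b^*$. So the sum of $(d_z-2)_+$ over the children of $u$ has conditional mean at most $4r/b^*$. These cases concern at most $\sum_{d_z\ge2}d_z\le2r$ elements $u$. Each $z$ has at least $d_z-1$ active parents, so $\mathbb E\sum_z(d_z-1)(d_z-2)\le8r^2/b^*$. Finally, $d(d-1)=(d-1)(d-2)+2(d-1)$. ∎

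**Walks.** An element of $C_i$ and a word define a walk through the following cuts. Two walks *meet* if at some level they pass from distinct elements to the same element. Given the skeleton, Proposition 1 yields two facts.

- Two walks with fixed starting points and fixed words meet by cut $j$ with probability at most $K_j$.
- Two walks that start together at cut $i$ and follow independent uniform words stay together until cut $j$ with probability $\theta_{i,j}=\prod_{i<l\le j}(1-q_l/2)$.

**Asymptotic conventions.** It suffices to prove Theorem 1 along a sequence of pairs $(n,k)$ with $n\to\infty$ and $n\le2^{(1-\varepsilon)k}$. The sets $\mathcal B(n,k)$ are then eventually nonempty. Indeed, take $b$ functions of the last $O(\log k)$ variables that include the constants and are closed under taking children. A decision tree with these leaves gives size $2b-3$, and one more root gives size $2b-2$. Put
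$$
w=n/k,\qquad \bar w=\max(w,1),\qquad \rho=n/k^5 .
$$
Note that $\bar w=o(n)$. Passing to a subsequence, we assume that $w$ is bounded (the *sparse* case) or tends to infinity (the *dense* case). We assume the same dichotomy for $\rho$.

We write $X\lesssim Y$ if $X/Y$ is bounded in probability, $X\asymp Y$ if also $Y\lesssim X$, and $X\ll Y$ if $X/Y\to0$ in probability. A bound stated "for all $j$" applies to the maximum ratio over $j$. "W.h.p." means with probability tending to $1$. By Markov's inequality, a bound $\lesssim$ on a conditional mean of $X\ge0$ gives the same bound on $X$.

The letter $\omega$ denotes a deterministic integer sequence tending to infinity as slowly as needed. Suppose that $X\lesssim\varphi(\omega)Y$ for a fixed function $\varphi$ and all sufficiently slow $\omega$. Then $X\lesssim Y$. Otherwise, along a subsequence, $X/Y$ would exceed some divergent sequence with probability bounded below, and a much slower $\omega$ would give a contradiction. We call this step *removing $\omega$*.

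## 3 Shape of a typical diagram

In this section $f$ is uniform in $\mathcal B(n,k)$.

**Widths.** The first inequalities say that edges are rarely shared near the root and rarely lead to new elements near the sinks.

**Proposition 3.** *We have*
$$
\mathbb E\sum_{i<j}r_it_j\Big(\frac{\lambda_{j-1}}{\lambda_i}\Big)^2\le n^2,\qquad 
\mathbb E\sum_{i<j}r_it_j\,\frac{\lambda_{j-1}}{\lambda_i}\,\frac{b_{i-1}}{b_{j-1}}\le 4n^2 .
$$

*Proof.* A sequence counted by $Q(p,e,t)$ has $r$ entries that are not first occurrences of prescribed elements. Replacing one of them by a new prescribed element shows that $b^*Q(p,e,t+1)\ge rQ(p,e,t)$. Hence
$$
Q(p,e+1,t)=Q(p,e,t)+Q(p,e,t+1)\ge\frac{b+p}{b^*}\,Q(p,e,t).
$$
A sequence counted by $Q(p,e+1,t-1)$ contains at most $r+1$ of the $e+1$ unprescribed elements. So $(e+1)Q(p,e,t)\le(r+1)Q(p,e+1,t-1)$. With $W=W(b,p,t)$, these three bounds read
$$
(t+1)\,W(b,p,t+1)\ge\frac r{b^*}W,\qquad W(b+1,p,t)\ge\frac{b+1}{e+1}\cdot\frac{b+p}{b^*}\,W,
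$$
$$
(r+1)\,W(b+1,p,t-1)\ge t(b+1)W .
$$

Fix $i<j$ and a skeleton $\sigma$ with $r_it_j>0$. Define $\tilde\sigma$ by increasing $t_i$ by one and decreasing $t_j$ by one. This increases $b_i,\dots,b_{j-1}$ by one. Apply the first bound at level $i$, the second at the intermediate levels and the third at level $j$. The widths telescope, and
$$
\tilde t_i\tilde r_j\,\mathbb P(\tilde\sigma)\ge r_it_j\,\frac{\lambda_{j-1}}{\lambda_i}\,\Gamma\,\mathbb P(\sigma),\qquad \Gamma=\prod_{i<l<j}\frac{b_{l-1}+1}{b_{l-1}-p_l+1}. \tag{4}
$$
Each factor of $\Gamma$ is at least $1+q_l$, so $\Gamma\ge\lambda_{j-1}/\lambda_i$. The map $\sigma\mapsto\tilde\sigma$ is injective. Summing (4) over $\sigma,i,j$ and using (1) gives the first claim.

Since $b_{l-1}-p_l\le b_l$, we also have $\Gamma\ge\tilde b_i/(2b_{j-1})$. Every type satisfies $tb/b^*\le\max(t,p)\le2p$. Multiplying (4) by $b_{i-1}/\tilde b_i$ and summing gives the second claim. ∎

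By (3), the ratio $b_j/\lambda_j$ is nonincreasing. Let $a$ be the last index with $b_a\ge\lambda_a/2$.

**Proposition 4.** *We have $b_a\asymp\lambda_a\asymp n$. Moreover:*

1. *$\sum_l r_l/\lambda_l^2\lesssim1/n$, and $\lambda_jm_j\lesssim n^2$ for all $j$.*
2. *For all $j\le a$, $b_j\asymp s_j\asymp\lambda_j$. For all $j\ge a$, $b_j\asymp m_j$ and $m_j-b_j\lesssim nb_j/\lambda_j$. Thus $b_j\asymp\min(s_j,m_j)$ for all $j$.*
3. *$K_j\lesssim1/m_j$ for all $j$.*

In particular, w.h.p. $j<a$ if $s_j\ll n$, and $j>a$ if $m_j\ll n$.

*Proof.* Proposition 3 gives $\sum_{i\le j}r_it_j(\lambda_j/\lambda_i)^2\lesssim n^2$. Let $J$ be the largest index with $\sum_{j\ge J}t_j\ge n/4$, and $I$ the smallest with $\sum_{i\le I}r_i\ge n/4$. Then
$$
\sum_{i\le J}\frac{r_i}{\lambda_i^2}\lesssim\frac n{\lambda_J^2},\qquad \sum_{j\ge I}t_j\lambda_j^2\lesssim n\lambda_I^2 .
$$
As $\sum_{j\le J}t_j>3n/4$, we have $\lambda_J\ge s_J\ge3n/8$. The first identity in (3) gives $1\lesssim n/\lambda_J$. Hence $\lambda_J\asymp n$, and $\sum_l r_l/\lambda_l^2\lesssim1/n$ follows.

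For $J\le j<I$ we have $b_j=1+\frac12\sum_{l\le j}(t_l-r_l)\ge n/4$. So $\lambda_I\le\exp(4)\lambda_J$ and $\sum_jt_j\lambda_j^2\lesssim n^3$. By Cauchy–Schwarz, $\sum_jt_j\lambda_j\lesssim n^2$. Now (2) and (3) give $\lambda_jm_j\le1+\sum_lt_l\lambda_l\lesssim n^2$. This proves part 1.

We have $a<k$, because $b_k=2$ and $\lambda_k>n$. By (3) and part 1,
$$
\tfrac12<\sum_{l\le a+1}r_l/\lambda_l\lesssim\lambda_{a+1}/n .
$$
Since $\lambda_{a+1}\le2\lambda_a\le4b_a\le4(n+1)$, we get $b_a\asymp\lambda_a\asymp n$.

For $j\le a$, part 2 follows from (2). Let $i_1>a$ be the first index with $b_{i_1}<b_a/2$, which exists w.h.p. For $a<i\le i_1$ we have $b_{i-1}\gtrsim n$ and $\lambda_i\le\lambda_a\exp(2n/b_a)\lesssim n$. Also $\sum_{a<i\le i_1}r_i\ge b_a/2$. The second inequality of Proposition 3 therefore gives $\sum_{j>i_1}t_j\lambda_{j-1}/b_{j-1}\lesssim n$. The terms with $a<j\le i_1$ contribute $\lesssim n$ as well. Thus
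$$
\sum_{l>j}\frac{t_l}{b_{l-1}}\lesssim\frac n{\lambda_j}\lesssim1\qquad\text{for all } j\ge a. \tag{5}
$$
Since $b_l\le b_{l-1}(1+t_l/b_{l-1})$, we obtain $b_l\lesssim b_j$ for all $l\ge j\ge a$. Then $m_j-b_j=\sum_{l>j}t_l\lesssim nb_j/\lambda_j$, which proves part 2.

For $l\le a$, Proposition 2 gives $\kappa_l=O(r_l/\lambda_l^2)$, so $K_a\lesssim1/n$. For $l>a$ it gives $\kappa_l=O(q_l/b_l)$, and
$$
\frac{q_l}{b_l}=\frac1{b_l}-\frac1{b_{l-1}}+\frac{t_l}{b_{l-1}b_l}.
$$
Sum over $a<l\le j$, using (5) and $b_l\gtrsim m_j$. This proves part 3. ∎

**Adding and removing a variable.** We next locate the nodes among the levels, by comparing different values of $k$. List the nodes level by level, and let $\pi_i$ be the size of the level containing the $i$-th node.

**Proposition 5.** *For every level $j$ and every $i\le n$,*
$$
\mathbb E\,2^{p_j}\le\frac{N(n,k+1)}{N(n,k)},\qquad \mathbb E\,2^{\pi_i}\le\frac{2N(n,k+1)}{N(n,k)},\qquad \frac{N(n,k-1)}{N(n,k)}\le2^{-w}. \tag{6}
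$$
*For every $1\le j<k$ and $h\ge0$,*
$$
\mathbb P\big(p_j+p_{j+1}\le\min(h,b_j/4)\big)\le2\cdot4^h\,\frac{N(n,k-1)}{N(n,k)}. \tag{7}
$$

*Proof.* Insert a new variable after $x_j$ and move any subset of level $j$ to the new level. This maps pairs (diagram, subset) bijectively to the diagrams whose levels $j$ and $j+1$ are *mergeable*: no edge joins these levels, and no two of their nodes have the same pair of children.

This gives the first bound in (6). If we split the level of the $i$-th node instead, each image has at most two preimages, which gives the second. The third follows from the first, applied to $k-1$ variables, by Jensen's inequality for a level of largest mean size.

The bijection also shows that
$$
N(n,k-1)/N(n,k)=\mathbb E\big[2^{-p_j-p_{j+1}};\ \text{levels } j,j+1\text{ are mergeable}\big].
$$
Fix a skeleton with $p_j+p_{j+1}\le b_j/4$, and condition on layer $j$. The active set of $C_j$ is uniform. It avoids the at most $2p_j$ children of the nodes of level $j$ with probability at least $2^{-p_{j+1}}$. Given such a set, the $e=b_j-p_{j+1}$ idle elements are exchangeable. So a repeated pair of children has probability at most $p_jp_{j+1}/(e(e-1))\le1/2$, or $0$ if $p_jp_{j+1}=0$. This proves (7). ∎

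In the sparse case put $\alpha=0$ and $\beta=k$. In the dense case put
$$
\alpha=\lceil\log w\rceil,\qquad \gamma=k+1-\lfloor\log\log w\rfloor,\qquad \beta=\gamma-\log^*w .
$$
By (6), removing one level divides the count by at least $2^w$. The next two proofs use this to show that a typical diagram does not waste levels at either end.

**Proposition 6.** *In the dense case, $\lambda_\alpha\asymp w$.*

*Proof.* Clearly $\lambda_\alpha\le2w$. Let $h=2^i$ be the largest power of two not exceeding $w/\omega$. It suffices to show that $\lambda_{i+2}>h$ w.h.p., and then to remove $\omega$.

Write $b=b_{i+2}$ and $R=\sum_{l\le i+2}r_l$. By Proposition 4, $R\lesssim\lambda_{i+2}^2/n$. So outside an event of probability $o(1)$, the inequality $\lambda_{i+2}\le h$ implies
$$
R\le\lambda_{i+2}/k<b\le\lambda_{i+2}\le h. \tag{8}
$$

Consider the beginnings $(p_l,t_l)_{l\le i+2}$ of skeletons that satisfy (8). They have $\sum b_{l-1}\le3h$, $\sum p_l\le h$ and $h^R\le2^h$. Locating the first occurrences of the prescribed elements shows that
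$$
W(b_{l-1},p_l,t_l)\le\binom{b_{l-1}}{p_l}\binom{2p_l}{r_l}h^{r_l}.
$$
The products $\prod_l2^{-b_{l-1}}\binom{b_{l-1}}{p_l}4^{-p_l}\binom{2p_l}{r_l}$ sum to at most $1$ over all beginnings. Hence the beginnings under consideration have total weight at most $2^{6h}$.

Each of them has $b-1+R$ nodes. The same size and final width can be obtained with only $i+1$ levels and weight at least $1$: use a tree with $b$ leaves, followed by a level with $p=t=R$. By Proposition 1, at most $2^{6h}N(n,k-1)$ functions satisfy (8). By (6), their proportion is at most $2^{6h-w}=o(1)$. ∎

**Lemma 7.** *In the dense case, let $j=\beta-4$ and let $h=o(w)$ be deterministic. Write $b=b_j$, $m=m_j$ and $R=m-b$. The following event has probability $o(1)$:*
$$
m\le h,\qquad R<b,\qquad R\log m\le h,\qquad \sum_{l>j}p_l\log(m/p_l)\le h .
$$

*Proof.* Call a set of functions *closed* if it contains the constants and the children of its members. The function $f$ is determined by the set $C_j$ and the surjection $x\mapsto f_x$ onto it. The number of nodes above cut $j$ depends only on the surjection, and $m$ is the size of the closure of $C_j$. So the number of functions of size $n$ with a given $C_j$ depends only on $(b,m)$, and not on the number of variables below the cut. We fix $(b,m)$ and compare two families of sets $C_j$.

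First count the sets that belong to the event. There are at most $(h+1)^{k-j}=2^{o(w)}$ choices of the numbers $p_l$, $l>j$. There are then at most $\prod_l\binom{m^2}{p_l}\le(3m)^m2^h$ choices of the closure, and $2^m$ choices of $C_j$ inside it. The total is at most $m^m2^{o(w)}$.

Next we construct sets with the same $(b,m)$ on one variable fewer. Put
$$
\mu_0=b,\qquad \mu_{i+1}=\max\big(\lceil b/T_{i+1}^2\rceil,\lceil\sqrt{\mu_i}\,\rceil\big).
$$
This sequence is nonincreasing and reaches $2$ within $\log^*b+\lceil\log\log b\rceil\le k-j-2$ steps. With one new variable, a closed set of size $\mu_{i+1}$ extends to one of size $\mu_i$ in
$$
\binom{\mu_{i+1}^2-\mu_{i+1}}{\mu_i-\mu_{i+1}}\ge\Big(\frac{\mu_{i+1}^2}{\mu_i}\Big)^{\mu_i-\mu_{i+1}}\ge\max\big(1,\,b\,2^{-4T_i}\big)^{\mu_i-\mu_{i+1}}
$$
ways. If $\mu_i>\lceil\sqrt b\,\rceil$, then $\mu_i\le2b/T_i^2$. So the sum of $4T_i\mu_i$ over these steps is $O(b)$. The other steps involve at most $\lceil\sqrt b\,\rceil$ elements. We obtain at least $b^b2^{-O(b)}$ closed sets of size $b$ on $k-j-2$ variables.

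In each such set choose $R$ elements $z\ne0$, and replace them by $x\wedge z$, where $x$ is a new top variable. The resulting sets are distinct, have $b$ elements, and have closures of size $m$. Since $m^m\le b^b(3m)^R$, there are at least $m^m2^{-o(w)}$ of them.

The event thus contains at most $2^{o(w)}N(n,k-1)$ functions, and (6) concludes. ∎

**Proposition 8.** *We have $N(n,k+1)\le2^{O(w)}N(n,k)$. Consequently $\mathbb E\,p_j=O(w)$ and $\mathbb E\,\pi_i=O(\bar w)$ uniformly. Moreover, for every deterministic $A\ge1$,*
$$
\sum_{l:\ b_{l-1}\ge A}q_l^2\lesssim\frac{\bar w}A, \tag{9}
$$
*and*
$$
\lambda_j\gtrsim\frac{n^2}{m_j+\bar w}\qquad\text{for all } j\ge a. \tag{10}
$$

*Proof.* The sequence $(n,k+1)$ also satisfies our hypotheses. So it suffices to prove $N(n,k-1)/N(n,k)\ge2^{-O(w)}$. This ratio equals $\mathbb P(p_j=0)$ for each $j$. It is therefore at least $1-w$, which is enough when $w\le1/2$.

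Let $w>1/2$. We claim that $\lambda_{\beta-4}/\lambda_\alpha\le k^6$ w.h.p. In the sparse case this follows from $\lambda_k\lesssim n^2$. In the dense case, suppose that $\lambda_j\ge nk^4$ for $j=\beta-4$. Proposition 4 gives $m_j\lesssim w/k^3$ and $m_j-b_j\lesssim b_j/k^4$. As $\log m_j\le k$, this implies, up to probability $o(1)$, the event of Lemma 7 with $h=w/k$. So $\lambda_{\beta-4}<nk^4$ w.h.p., and Proposition 6 gives the claim.

Hence w.h.p. only $O(\log k)$ levels between $\alpha$ and $\beta-4$ have $q_l>1/10$. This range contains at least $\varepsilon k/2$ levels, and at most $\varepsilon k/4$ indices have $p_j+p_{j+1}>8w/\varepsilon$. If $q_j,q_{j+1}\le1/10$, then $p_j+p_{j+1}\le b_j/4$. By averaging, some fixed $j$ satisfies the event in (7), with $h=8w/\varepsilon$, with probability at least $\varepsilon/6$. This proves the first statement. The bounds on the means follow from (6) and Jensen's inequality.

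If the $i$-th node lies at level $l$, then $i\le2s_{l-1}$ and $n+1-i\le m_{l-1}$. Thus $b_{l-1}\gtrsim\min(i,n+1-i)$. The sum in (9) is therefore
$$
\lesssim\sum_{i\le n}\frac{\pi_i}{\max(A,\min(i,n+1-i))^2},
$$
and this last sum has mean $O(\bar w/A)$.

For (10), let $i$ be the first index after $a$ with $b_i<\omega\bar w$. By (3) and (9), $\lambda_jb_j\gtrsim\lambda_ab_a\gtrsim n^2$ for all $a\le j\le i$. For $j>i$ we have $\lambda_j\ge\lambda_i\gtrsim n^2/(\omega\bar w)$. Now remove $\omega$. ∎

**The last levels.** Put $Y_j=\max(1,w/m_j)$. This nondecreasing sequence grows like a tower of twos.

**Proposition 9.** *In the dense case, $m_\gamma\le\sqrt w$, $m_\beta\asymp w$, and*
$$
\max_{0\le i\le\log^*w}\big|\log^*Y_{\beta+i}-i\big|\lesssim1,\qquad \sum_{\beta<l\le\gamma}(1-q_l)\lesssim1 .
$$

*Proof.* The first bound follows from $m_\gamma\le2^{2^{k-\gamma}}$. We also need an elementary fact. For a constant $C$ and numbers $z_i\ge1$,
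$$
z_{i+1}\le2^{Cz_i^2}\ \text{ for all } i\quad\Longrightarrow\quad\log^*z_i\le\log^*z_0+i+O(1). \tag{11}
$$
Indeed, for a large constant $C'$, the numbers $Z_i=C'z_i^2$ satisfy $Z_{i+1}\le2^{Z_i}$.

*Growth is not too fast.* Fix a level $j$, and suppose that $p=p_j$ and $m=m_j$ satisfy $p\ge8m$. By a fixed rule choose $\lceil p/2\rceil$ nodes of this level, including a parent of each of its children. Move them to a new level just below. Give the other $d=\lfloor p/2\rfloor$ nodes distinct off-diagonal pairs of moved nodes as children.

This produces at least $(p^2/8)^d$ members of $\mathcal B(n,k+1)$. Each has at most $m^{2d}$ preimages, and it determines $p$ and $m$. By Proposition 8,
$$
\mathbb E\big[(p_j/m_j)^{p_j/3};\ p_j\ge8m_j\big]\le2^{O(w)} .
$$
So with probability at least $1-2^{-w}$, either $p_j<8m_j$ or $p_j\log(p_j/m_j)=O(w)$. In the first case $Y_j\le9Y_{j-1}$. In the second, $w/p_j\le2Y_{j-1}$, so $w/m_j\le2Y_{j-1}2^{O(Y_{j-1})}$. A union bound gives a constant $C$ such that, w.h.p.,
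$$
Y_j\le2^{CY_{j-1}}\qquad\text{for }\beta-4<j\le\gamma. \tag{12}
$$
Since $\log^*Y_\gamma\ge\log^*w-1$, fact (11) shows that, w.h.p.,
$$
\log^*Y_{\beta+i}\ge i-O(1)\qquad\text{for } 0\le i\le\log^*w. \tag{13}
$$
Together with $\mathbb E\,p_j=O(w)$, this gives $m_\beta\lesssim w$.

*Growth does not start too early.* Let $j=\beta-4$, and suppose that $m_j\le w/\omega^3$. Using $p_l\le m_{l-1}$, (13) and $m_\gamma\le\sqrt w$, we get $\sum_{l>j}\sqrt{p_l}=O(\sqrt w)$. Hence
$$
\sum_{l>j}p_l\log(m_j/p_l)\le2\sum_{l>j}\sqrt{m_jp_l}=O(w/\omega^{3/2}).
$$
Proposition 4 and (10) give $m_j-b_j\lesssim b_j/k$. Up to probability $o(1)$, we are in the event of Lemma 7 with $h=w/\omega$. So $m_j>w/\omega^3$ w.h.p.

Removing $\omega$ gives $Y_{\beta-4}\lesssim1$, and (12) gives $Y_\beta\lesssim1$. Thus $m_\beta\asymp w$. The estimate on $\log^*Y_{\beta+i}$ now follows from (11)–(13).

*Few elements are idle.* All but $O(1)$ levels $l\in(\beta,\gamma]$ have $Y_{l-1}\ge2$. For those levels, $1-q_l\le b_l/b_{l-1}\lesssim Y_{l-1}/Y_l$. Call $l$ *slow* if $Y_l\le Y_{l-1}^2$. Over the other levels, the sum of $Y_{l-1}/Y_l$ is at most $\sum_{i\ge0}2^{-2^i}$.

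If there are $S$ slow levels, delete at least $(S-1)/2$ pairwise nonadjacent slow terms from $Y_\beta,\dots,Y_\gamma$, keeping both ends. By (12), the remaining sequence satisfies the hypothesis of (11). Hence
$$
\log^*w-1\le\log^*Y_\beta+\log^*w-S/2+O(1),
$$
and $S\lesssim1$. ∎

**Position of the cuts.** Two independent diagrams pass through each scale at comparable positions, because these positions are deterministic.

**Proposition 10.** *Let $A\to\infty$ be deterministic, with $w\le A=o(n)$, and let $i=\lceil A/w\rceil$. Then*
$$
s_{\alpha+i}\asymp\lambda_{\alpha+i}\asymp A,\qquad b_{\beta-i}\asymp m_{\beta-i}\asymp A,\qquad \lambda_{\beta-i}\asymp n^2/A .
$$

*Proof.* By Proposition 4 and (10), it suffices to treat $s_{\alpha+i}$ and $m_{\beta-i}$. The upper bounds follow from $s_\alpha,m_\beta\lesssim\bar w$ and $\mathbb E\,p_j=O(w)$.

In the sparse case, the number of nonempty levels is $\sum_l1/\pi_l\ge n^2/\sum_l\pi_l\gtrsim n$. Given their number, these levels form a uniform subset of $[k]$. By Chebyshev's inequality, a fixed window of $i$ levels contains $\gtrsim A$ of them.

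In the dense case, the cuts $\beta-i<j<\beta$ all have $b_j\gtrsim w$. Apply (6) and (7) with $h=w/\omega$, and then Markov's inequality. W.h.p. at least half of these $j$ satisfy $p_j+p_{j+1}>h$. So $m_{\beta-i}\ge m_\beta+(i-1)h/4\gtrsim A/\omega$, and we remove $\omega$. The same argument, starting from $s_\alpha\asymp w$, treats $s_{\alpha+i}$. ∎

We record three consequences for walks:
$$
\theta_{i,j}\le(\lambda_i/\lambda_j)^{1/2},\qquad \theta_{0,\alpha}\lesssim1/\bar w,\qquad \theta_{i,j}\lesssim2^{i-j}\ \text{ for }\beta\le i\le j\le\gamma\text{ (dense case)}. \tag{14}
$$
The first uses $(1-q/2)^2(1+q)\le1$. The second uses $1-q/2\le2/(1+q)^2$ and Proposition 6. The third follows from Proposition 9.

## 4 Combining BDDs

Now $f$ and $g$ are independent and uniform, and primes denote quantities attached to $g$. Computations on layers are made conditionally on both skeletons. Terms $o(1)$ that depend on the skeletons tend to zero in probability.

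**The upper bound.**

**Proposition 11.** *We have $M(f,g)\lesssim\Psi$.*

*Proof.* In the sparse case, $M\le(n+2)^2=O(\Psi)$. In the dense case, unfold the recursion of Apply down to cut $j$, without memoization or shortcuts. Let $Z_j$ be the number of leaves of this tree. Then $M\le Z_j+m_jm'_j$. A pair branches unless both its elements are idle, so $Z_j$ has conditional mean
$$
\prod_{l\le j}\big(2-(1-q_l)(1-q'_l)\big)\le\prod_{l\le j}\min\big(2,(1+q_l)(1+q'_l)\big).
$$

If $\rho$ is bounded, take $A=\max(w,nw^{-1/4})\asymp\sqrt\Psi$ and $j=\beta-\lceil A/w\rceil$. By Propositions 6 and 10, $m_jm'_j\lesssim\Psi$ and
$$
Z_j\lesssim2^\alpha\frac{\lambda_j\lambda'_j}{\lambda_\alpha\lambda'_\alpha}\lesssim\frac{n^4}{wA^2}\lesssim\Psi .
$$

If $\rho\to\infty$, take $j=\min(\gamma,\beta+\log^*\rho+\omega)$. By Proposition 9, w.h.p. $m_jm'_j\le\max(w,w^2/\rho^2)\le nk^3$. Since $\lambda_\beta,\lambda'_\beta\lesssim n^2/w$, we also have $Z_j\lesssim2^{j-\beta}n^4/w^3\le2^\omega\Psi$. Now remove $\omega$. ∎

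**Many pairs are reached.** For the lower bound we use four deterministic cuts $j_0<j_1\le j_2<j_3$. Put
$$
A=\max\big(n\bar w^{-1/4}/\omega,\ \omega^2\bar w\big),\qquad j_0=\alpha+\lceil\omega\bar w/w\rceil,\qquad j_1=\beta-\lceil A/w\rceil .
$$
For slow $\omega$ we have $A\le n/\omega$. The other two cuts, and a number $B$, depend on the regime.

- If $\rho$ is bounded, put $j_2=j_1$, $j_3=\beta-\lceil A/(\omega w)\rceil$ and $B=A/\omega$.
- If $\rho\to\infty$, put $j_2=\beta+\log^*\rho-2\omega$, $j_3=j_2+\omega$ and $B=w/\log\rho$.

In both cases $\sqrt n\le B\le A$. Let $\Lambda=\lambda_{j_1}/\lambda_{j_0}$. Propositions 4, 9 and 10 and the bounds (14) give
$$
\Lambda\asymp\frac{n^2}{\omega\bar wA},\quad m_{j_1}\asymp A,\quad b_{j_3}\asymp m_{j_3}\gtrsim B,\quad \theta_{0,j_0}\lesssim\frac1{\bar w\sqrt\omega},\quad \theta_{j_2,j_3}\lesssim\frac1{\sqrt\omega}. \tag{15}
$$
With $\varphi(\omega)=\omega^64^\omega$, we also have
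$$
\Big(\frac{\omega^2\bar wA^2}{n^4}+\frac1{A^2}\Big)\theta_{j_1,j_2}+\frac1{B^2}\lesssim\frac{\varphi(\omega)}\Psi. \tag{16}
$$
For bounded $\rho$, this follows from $\Psi\asymp n^2\bar w^{-1/2}$ and $\sqrt\Psi/\omega\lesssim A\lesssim\omega^2\sqrt\Psi$. For $\rho\to\infty$, it follows from $A=\omega^2w$, $w^2=nk^3\rho$ and $\theta_{j_1,j_2}\lesssim4^\omega2^{-\log^*\rho}$.

For a measure $\nu$ on pairs, let $|\nu|$ be its total mass. Let $D_1(\nu)$ and $D_2(\nu)$ be the sums of squares of its two marginals, and put $D(\nu)=\sum\nu(u,u')^2$.

**Proposition 12.** *There is a measure $\nu$ on $\{(f_x,g_x):x\in\{0,1\}^{j_2}\}$, determined by the skeletons and the first $j_2$ layers, such that $|\nu|\to1$ in probability and*
$$
D_1(\nu)\lesssim1/m_{j_2},\qquad D_2(\nu)\lesssim1/m'_{j_2},\qquad D(\nu)\lesssim\varphi(\omega)/\Psi .
$$

*Proof.* A *path* is a sequence of elements of consecutive cuts, each a child of the preceding one. Let $P(u,z)$ count the paths from $u\in C_{j_0}$ to $z\in C_{j_1}$. The mean number of paths from $u$ to cut $j_1$ is $\Lambda$. Define
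$$
\bar\nu(z,z')=\frac1{2^{j_0}\Lambda\Lambda'}\sum_{x\in\{0,1\}^{j_0}}P(f_x,z)\,P'(g_x,z').
$$
Its mass has mean $1$. Define $\nu_1\le\bar\nu$ by keeping only the pairs of paths that are never active at the same level. A single word realizes both paths of such a pair, so $\nu_1$ is supported on reachable pairs.

The discarded mass has mean at most $4\sum_{j_0<l\le j_1}q_lq'_l$. All widths in this range are $\gtrsim\omega\bar w$. So (9), with threshold $\sqrt\omega\,\bar w$, shows that the discarded mass is $o(1)$.

We turn to second moments. Fix $u,v\in C_{j_0}$, and let $\delta$ be the indicator of $u=v$. Let $U_l$ be the mean number of pairs of paths from $u$ and $v$ to cut $l$. Let $S_l$ be the mean number of those ending at the same element. Normalize both by $(\lambda_l/\lambda_{j_0})^2$.

The number of children of an element of $C_{l-1}$ has mean $1+q_l$ and second moment $1+3q_l$. For distinct elements these numbers are negatively correlated. Hence
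$$
S_l\le\frac{S_{l-1}}{1+q_l}+\kappa_lU_{l-1},\qquad U_l\le U_{l-1}+q_lS_{l-1}.
$$
Let $U=\max_{j_0\le l\le j_1}U_l$. The first inequality gives
$$
\lambda_lS_l\le\delta\lambda_{j_0}+U\sum_{j_0<i\le l}\lambda_i\kappa_i .
$$
Since $\sum_{l>i}q_l/\lambda_{l-1}\le2/\lambda_i$, the second gives $U\le1+2\delta+2UK_{j_1}$. As $K_{j_1}\lesssim1/A$, we obtain
$$
U\le(1+2\delta)(1+o(1)),\qquad S_{j_1}\lesssim\delta/\Lambda+1/A .
$$

Apply this to $(f_x,f_y)$ and to $(g_x,g_y)$, where $x,y$ are independent uniform words of length $j_0$. Then
$$
\mathbb E\,\delta\le\theta_{0,j_0}+K_{j_0}\ll1/\bar w,
$$
and likewise for $\delta'$. By (15), $\mathbb E\,\delta/\Lambda\lesssim\omega A/n^2\le1/A$. The layers of $f$ and $g$ are independent, so the bounds for the two diagrams multiply. We get $\mathbb E|\bar\nu|^2\le1+o(1)$, and hence $|\nu_1|\to1$. We also get
$$
D_1(\nu_1),\,D_2(\nu_1)\lesssim\frac1A,\qquad D(\nu_1)\lesssim\frac{\omega^2\bar wA^2}{n^4}+\frac1{A^2}.
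$$

Finally, move $\nu_1$ from cut $j_1$ to cut $j_2$ along a word common to $f$ and $g$, and let $\nu$ be the average over all such words. Two walks end together only if they stay together throughout or meet. Given the first $j_1$ layers, the mean of $D_1(\nu)$ is therefore at most $D_1(\nu_1)+K_{j_2}|\nu_1|^2$, and similarly for $D_2(\nu)$. The mean of $D(\nu)$ is at most
$$
\theta_{j_1,j_2}D(\nu_1)+K'_{j_2}D_1(\nu_1)+K_{j_2}D_2(\nu_1)+K_{j_2}K'_{j_2}|\nu_1|^2 .
$$
Now use $K_{j_2}\lesssim1/m_{j_2}\lesssim1/B$, the same bound for $g$, and (16). ∎

**Few pairs collapse.** It remains to show that different pairs seldom give the same function. We first prove a weak statement at cut $j_3$, and then amplify it at cut $j_2$.

Put $\xi=\lfloor\omega^{1/20}\rfloor$. For $(z,z')\in C_{j_3}\times C'_{j_3}$, let $\phi(z,z')$ be the proportion of $v\in C_{j_3}$ with $v\diamond z'=z\diamond z'$. Call the pair *left-light* if $\phi(z,z')\le n^{-1/\xi}$. Define *right-light* symmetrically. Both notions depend only on the layers below $j_3$.

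**Lemma 13.** *W.h.p. a proportion at least $1/\xi$ of the pairs is left-light, and a proportion at least $1/\xi$ is right-light.*

*Proof.* Write $j=j_3$. Fix an assignment $x$ of the variables below cut $j$, and a value $c\in\{0,1\}$. For $l\ge j$, let $V_l$ be the proportion of $C_l$ taking the value $c$ at $x$. We first show that
$$
V_j\gtrsim1. \tag{17}
$$
This bound is automatically uniform in $x$, because negating variables preserves the distribution of $f$.

By symmetry of the layers, $V_l$ is a martingale as $l$ decreases. Let $\chi_l\le\kappa_l+1/b_{l-1}$ be the probability that two independent uniform elements of $C_{l-1}$ have the same child along $x$. The conditional variance of $V_{l-1}$ is
$$
V_l(1-V_l)\,\frac{\chi_lb_l-1}{b_l-1}\le2V_l\Big(\kappa_l+\frac1{b_{l-1}}-\frac1{b_l}\Big).
$$
So for $i\ge j$, given the layers below $i$, the variance of $V_j$ is at most $2V_i(K_i+1/b_j)\lesssim V_i/b_i$.

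Let $h\to\infty$ arbitrarily slowly, and let $i$ be the last index with $m_i\ge h$. Then $m_i\le h^2$, and $i\ge j$ w.h.p. By Proposition 4 and (10),
$$
m_i-b_i\lesssim h^2(h^2+\bar w)/n\ll1 .
$$
Thus w.h.p. $t_l=0$ for all $l>i$. Each such level then adds to $C_l$ a uniform set of $p_l$ off-diagonal pairs. The integer $V_lb_l$ starts from $1$ at $l=k$ and never decreases as $l$ decreases to $i$. It stays unchanged at level $l$ with conditional probability at most $(1-1/b_l)^{p_l}\le b_l/b_{l-1}$.

Over any stretch of levels in which the width at least doubles, this integer therefore increases with probability at least $1/2$. The width grows from $2$ to at least $h$ and at most squares at each level. So the number of disjoint such stretches tends to infinity, and $V_ib_i\to\infty$ in probability. Chebyshev's inequality gives $V_j\ge V_i/2\ge1/(2h^2)$ w.h.p. Removing $h$, as we remove $\omega$, proves (17).

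Now choose $c$ such that $y\mapsto y\diamond c$ is injective on $\{0,1\}$. Given $f$ and $g$, let $z\in C_j$ and $z'\in C'_j$ be independent and uniform. Order the assignments $x$, and let $H_x$ be the entropy of $z(x)$ given the preceding values of $z$. Then $\sum_xH_x=\log b_j$. The functions $z\diamond z'$ and $z'$ determine $z$ wherever $z'=c$. By the chain rule, and since conditioning reduces entropy,
$$
\mathbb E_{z,z'}\log\frac1{\phi(z,z')}=H(z\diamond z'\mid z')\ge\sum_xH_x\,\mathbb P_{z'}\big(z'(x)=c\big).
$$

The weights $H_x$ depend only on $f$, and the last probabilities only on $g$. By (17) for $g$ and Markov's inequality, assignments carrying at least half of the weight have $\mathbb P_{z'}(z'(x)=c)\gtrsim1$. The sum is thus $\gtrsim\log b_j\gtrsim\log n$. In particular, w.h.p. it is at least $2\xi^{-1}\log(n+1)$.

On the other hand, $\log(1/\phi)$ is always at most $\log(n+1)$, and it is at most $\xi^{-1}\log n$ on pairs that are not left-light. This gives the first claim, and the second is symmetric. ∎

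*Proof of Theorem 1.* Every node of $f\diamond g$ has the form $f_x\diamond g_x$, so $|f\diamond g|\le M(f,g)$. By Proposition 11, it remains to prove $|f\diamond g|\gtrsim\Psi$.

Draw $\tau=\xi^3$ independent uniform words $y_1,\dots,y_\tau$ of length $j_3-j_2$. For an element $u$ of cut $j_2$ of either diagram, let $u^{(i)}$ be the element of cut $j_3$ reached along $y_i$. Call $(u,u')\in C_{j_2}\times C'_{j_2}$ *good* if both of the following hold:

- the $u^{(i)}$ are distinct, and the $u'^{(i)}$ are distinct;
- at least $3\xi$ of the pairs $(u^{(i)},u'^{(i)})$ are left-light, and at least $3\xi$ are right-light.

For a fixed pair, (15) shows that the first condition fails with probability $\lesssim\tau^2(\omega^{-1/2}+1/B)=o(1)$. Given that condition and the layers below $j_3$, the two $\tau$-tuples are independent and uniform among injective tuples. Their law is within $o(1)$ of independent sampling in total variation. By Lemma 13, the second condition then holds with probability $1-o(1)$. Given the skeletons, goodness is independent of the first $j_2$ layers. So the good pairs carry $\nu$-mass $1-o(1)$.

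Let $(u,u')$ and $(v,v')$ be independent uniform pairs. Let $\Pi$ be the probability that $(u,u')$ is good and $u\diamond u'=v\diamond v'$. We claim that $\Pi\lesssim\omega/B^2$.

Given the words, each equality $u^{(i)}=v^{(l)}$ has probability at most $1/b_{j_2}+K_{j_3}\lesssim1/B$. The same holds independently in $g$. So the probability of such an equality in both diagrams is $\lesssim\tau^4/B^2\le\omega/B^2$.

Otherwise, say that no such equality occurs in $f$. Condition on this event, on the distinctness of the $u^{(i)}$, on the words, on $g,u',v'$, on the $v^{(l)}$, and on the layers of $f$ below $j_3$. Then $(u^{(i)})$ is a uniform injective tuple avoiding the $v^{(l)}$.

For each $i$, consider the elements $z$ such that $(z,u'^{(i)})$ is left-light and $z\diamond u'^{(i)}=v^{(i)}\diamond v'^{(i)}$. They form a proportion at most $n^{-1/\xi}$ of $C_{j_3}$. At least $3\xi$ of the $u^{(i)}$ must fall in their respective sets. This has probability at most
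$$
2^\tau\big(2n^{-1/\xi}\big)^{3\xi}\le4^\tau n^{-3}\le1/B^2,
$$
which proves the claim.

For fixed $u,u',v,v'$, the probability of the same event depends, by symmetry, only on whether $u=v$ and whether $u'=v'$. It is at most $4\Pi$ if neither holds. It is at most $2b_{j_2}\Pi$ if only $u=v$ holds, and at most $2b'_{j_2}\Pi$ if only $u'=v'$ holds.

For a function $F$, let $\mu(F)$ be the $\nu$-mass of the good pairs with $u\diamond u'=F$. Proposition 12 and (16) give
$$
\sum_F\mu(F)^2\lesssim D(\nu)+\Pi\big(|\nu|^2+b_{j_2}D_1(\nu)+b'_{j_2}D_2(\nu)\big)\lesssim\frac{\omega\,\varphi(\omega)}\Psi .
$$
Also $\sum_F\mu(F)\to1$. By Cauchy–Schwarz, the number of $F$ with $\mu(F)>0$ is $\gtrsim\Psi/(\omega\varphi(\omega))$. Each such $F$ is a subfunction of $f\diamond g$, and all but at most two are decision nodes. Removing $\omega$ completes the proof. ∎

*Theorem 1 gives the order of magnitude in probability, for operands of equal size. It leaves open the expected cost, the leading constants, operands of different sizes, and the exact order when $n=2^{k-o(k)}$. Section 3 concerns a single diagram, so it may also serve for the analysis of quantification, composition and variable reordering in the same model.*
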